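\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Cc}{\mathcal C}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{A Sharp Bandwidth Threshold for the Kernel Test in Distributional Difference-in-Differences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bhattacharjee, Li and Xue (2026) test for a distributional treatment effect through the maximum mean discrepancy between the treated outcomes and a counterfactual sample, which is built with a transport map estimated from controls. They obtain a weighted chi-square null limit for a fixed smooth kernel and a fixed law. We strengthen this limit to a finite-sample bound that is uniform over laws and kernels, and we determine how small the bandwidth $h$ may be. With $N$ units, a likelihood ratio of bounded variation between the groups, and a control density bounded below, the approximation is uniformly valid over nondegenerate designs if and only if $Nh^3\to\infty$. For $h\asymp N^{-1/3}$ we find the limit in an explicit design, where the estimated map inflates the variance and the test over-rejects. The bound allows arbitrary dependence between periods and needs only a Lipschitz feature map. It extends to log-concave outcomes at a logarithmic cost. A half-sample calibration requires no density estimate and attains the minimax separation rate $N^{-2s/(4s+1)}$ for every Sobolev smoothness $s>5/4$.
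\end{abstract}

\section{Introduction}

Difference-in-Differences (DiD) compares how a treated group and a control group change between two periods, and attributes the gap to the treatment. The classical comparison is between means, so it misses an intervention that reshapes the outcome distribution around a fixed mean. The Changes-in-Changes (CiC) model of Athey and Imbens (2006), and its optimal transport formulation by Torous, Gunsilius and Rigollet (2024), compare whole distributions. Let $d$ be the monotone map carrying the first-period control law to the second-period control law. Applied to the treated baseline $\mu_0^*$, it gives a counterfactual law $\tilde\mu_1=d_\#\mu_0^*$. If $\mu_1^*$ is the observed law after treatment, the hypothesis of no effect is
\[
H_0:\ \mu_1^*=\tilde\mu_1 .
\]

Bhattacharjee, Li and Xue (2026), henceforth BLX, test $H_0$ with the maximum mean discrepancy (MMD) of Gretton et al.\ (2012). Their main result, Theorem 3.5, states that the statistic converges under $H_0$ to a weighted sum of chi-square variables. The kernel and the law are fixed, and there is no bound on the approximation error. The theorem assumes three derivatives of the kernel and of the control density, as well as higher-order differentiability of the transport and moment functionals.

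First-order theory for related estimators is well developed. Athey and Imbens (2006) treat bounded outcomes with smooth densities. Chhor, D'Haultf{\oe}uille, L'Hour and Mugnier (2026) prove asymptotic normality of the scalar CiC estimator under weak tail conditions, using sample splitting for panels. Beare and Kaji (2026) obtain $L^1$ convergence and a bootstrap for the P--P process. These results concern a fixed functional or norm.

Optimal power against smooth alternatives, however, is obtained by letting the bandwidth $h$ of the kernel tend to zero. Li and Yuan (2024) show this for the ordinary two-sample problem, where no map is estimated and bandwidths far below $N^{-1/3}$ are admissible. As $h\to0$, the statistic has mean of order one, while its standard deviation can be of order $\sqrt h$. Errors that first-order theory discards can then decide the outcome of the test. This raises the following question.
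\begin{center}
\emph{At which bandwidths does the weighted chi-square approximation survive estimation of the transport map?}
\end{center}

We make four contributions. First, we expand the empirical discrepancy with a remainder of order $1/(Nh)$, for any dependence between the two periods. The proof uses an exact matching identity and the stability of the empirical map under deletion of one unit. It assumes no differentiability of the density or of the transport functional.

Second, we bound the error of the chi-square approximation in finite samples. The bound tends to zero when $Nh^3\to\infty$. With an additional logarithmic factor it covers Gaussian and other log-concave outcomes, which the density condition of BLX excludes when the treated support is unbounded.

Third, we prove that $Nh^3\to\infty$ is necessary for uniform validity, even for the Gaussian kernel and uniform marginals. We compute the extra variance that appears at the critical bandwidth.

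Fourth, we give a calibration that is valid throughout the admissible range. The resulting test is minimax rate optimal against Sobolev alternatives of smoothness $s>5/4$.

Several tools are borrowed. Leave-one-out stability is a standard device in learning theory (Bousquet and Elisseeff, 2002), and Chen, Syrgkanis and Austern (2022) use it to avoid sample splitting. The combination of Lindeberg's method with the Carbery--Wright inequality follows Mossel, O'Donnell and Oleszkiewicz (2010) and, for kernel statistics, Huang, Liu, Duncan and Gandy (2023). Random half-samples go back to Hartigan (1969). The power analysis follows Ingster (1987) and Li and Yuan (2024).

Section 2 sets up the problem. Section 3 states the results, and Section 4 concludes. The supplement contains all proofs.

\section{Problem Formulation}

We observe $m$ i.i.d.\ control pairs $(Y_0^j,Y_1^j)$ with marginals $\mu_0,\mu_1$. Independently, we observe $n$ i.i.d.\ treated pairs $(Y_0^{*i},Y_1^{*i})$ with marginals $\mu_0^*,\mu_1^*$. The dependence within a pair is unrestricted. Put
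\[
N=n+m\ge3,\qquad \gamma=n/N,\qquad \rho=nm/N .
\]
Fix $\Lambda\ge10$. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $\Lambda$ and may change from line to line.

\begin{assumption}\label{a1}
The distribution functions $F_0,F_1$ of $\mu_0,\mu_1$ are continuous, and $\min(n,m)\ge N/\Lambda$.
\end{assumption}

Let $Q=F_1^{-1}$, so that $d=Q\circ F_0$. The estimated map is $\hat d=\hat F_1^{-1}\circ\hat F_0$, with $\hat F_1^{-1}(0)=\min_jY_1^j$.

We work with the ranks $U_{tj}=F_t(Y_t^j)$ and $V_i=F_0(Y_0^{*i})$. Each $U_{tj}$ is uniform on $(0,1)$. Write $\nu$ for the law of $V_i$, and $G_t$ and $U_{t(k)}$ for the empirical distribution function and order statistics of $(U_{tj})_{j\le m}$. The estimated map on this scale is
\[
\tau(v)=U_{1(k(v)\vee1)},\qquad k(v)=mG_0(v).
\]
Indeed, almost surely $d(Y_0^{*i})=Q(V_i)$ and $\hat d(Y_0^{*i})=Q(\tau(V_i))$.

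\section{Testing Homogeneity}

\subsection{The statistic and the assumptions}

Let $\kappa$ be a kernel on $\mathbb R$ with reproducing kernel Hilbert space $\Hc$ and feature map $\phi(y)=\kappa(\cdot,y)$. Set $\psi=\phi\circ Q$ and
\[
M=\E\{\phi(d(Y_0^*))-\phi(Y_1^*)\},\qquad
\hat M=\frac1n\sum_{i=1}^n\{\phi(\hat d(Y_0^{*i}))-\phi(Y_1^{*i})\}.
\]
The statistic of BLX is $S=2\rho\|\hat M\|^2$. The kernel and the laws may depend on $N$.

\begin{assumption}\label{a2}
For a given $h\in(0,1]$ and all $x,y$, we have $\|\phi(x)\|\le1$ and $\|\phi(x)-\phi(y)\|\le|x-y|/h$.
\end{assumption}

\begin{assumption}\label{a3}
The law $\nu$ has a density $r$ on $(0,1)$ whose supremum and total variation sum to at most $\Lambda$.
\end{assumption}

\begin{assumption}\label{a4}
One of the following holds.
\begin{enumerate}
\item[(a)] $Q$ is $\Lambda$-Lipschitz on an interval $I$ containing every point of $(0,1)$ within distance $1/\Lambda$ of the support of $\nu$. In this case put $\ell_N=1$.
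\item[(b)] $Q$ is locally Lipschitz on $(0,1)$, and $Q'(u)\le\Lambda/\{u(1-u)\}$ almost everywhere. In this case put $\ell_N=\log^2N$.
\end{enumerate}
\end{assumption}

Assumption \ref{a2} holds for the Gaussian kernel $\kappa_h(x,y)=\exp\{-(x-y)^2/(2h^2)\}$. After multiplication by a constant, it holds for every kernel allowed by BLX and for the Mat\'ern-$3/2$ kernel, which they exclude. Assumption \ref{a3} is an overlap condition: $r$ is the baseline likelihood ratio of the two groups, expressed in ranks. Case (a) of Assumption \ref{a4} asks that the density $p_1$ of $\mu_1$ be bounded below around the counterfactual support. Case (b) holds, for some $\Lambda$, whenever $p_1$ is log-concave, because $p_1\circ Q$ is then positive and concave.

\subsection{Linear expansion of the empirical discrepancy}

Define the centered influence vectors
\begin{equation}\label{eq:infl}
\xi_i=\psi(V_i)-\phi(Y_1^{*i})-M,\qquad
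\zeta_j=\int\psi'(v)\big(1\{U_{0j}\le v\}-1\{U_{1j}\le v\}\big)\,\nu(dv),
\end{equation}
and let $\Cc=(1-\gamma)\Cov(\xi_1)+\gamma\Cov(\zeta_1)$. Under the conditions of BLX, $\langle f,\psi'(v)\rangle=f'(Q(v))/p_1(Q(v))$, so under $H_0$ this is their operator $\Cc_\gamma$. Under Assumption \ref{a3},
\[
\zeta_j=A(U_{1j})-A(U_{0j}),\qquad A(u)=\int_{1/2}^u r(v)\psi'(v)\,dv,
\]
where the integrand is zero off the support of $\nu$.

Put $w=A\circ\tau-A$, and let bars denote sample means. Since $\tau$ maps the points $U_{0j}$ bijectively onto the points $U_{1j}$, we have the exact identity
\begin{equation}\label{eq:match}
\bar\zeta=\frac1m\sum_{j=1}^m w(U_{0j}).
\end{equation}
The function $w$ is built from the same points at which it is averaged. The next lemma shows that the average is nevertheless close to the integral. We write $\|X\|_2=(\E\|X\|^2)^{1/2}$.

\begin{lemma}[Leave-one-out bound]\label{lem:loo}
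Under Assumptions \ref{a1}--\ref{a4},
\[
\Big\|\frac1m\sum_{j=1}^m w(U_{0j})-\int_0^1w(v)\,dv\Big\|_2\le\frac{C\ell_N}{Nh}.
\]
\end{lemma}

\begin{proposition}[Linear expansion]\label{prop:lin}
Under Assumptions \ref{a1}--\ref{a4}, whether or not $H_0$ holds,
\[
\hat M=M+\bar\xi+\bar\zeta+R,\qquad \|R\|_2\le\frac{C\ell_N}{Nh}.
\]
\end{proposition}

\subsection{Distribution under the null hypothesis}

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Cc$. With independent chi-square variables $\chi^2_{1,k}$, set
\[
W=2\sum_{k\ge1}\lambda_k\chi^2_{1,k},\qquad \delta_N=\frac{\ell_N}{\sqrt{Nh^3}}.
\]

\begin{assumption}\label{a5}
$\tr\Cc\ge1/\Lambda$.
\end{assumption}

This condition rules out designs with no sampling noise. For the Gaussian kernel, it holds for all $h\le1$ and some $\Lambda$ at any fixed null law with $\PP\{Y_1^*\ne d(Y_0^*)\}>0$, provided $\gamma$ stays away from one. Let $\mathcal F$ be the class of $C^3$ functions on $\mathbb R$ that are bounded by one together with their first three derivatives.

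\begin{theorem}[Null distribution and bandwidth threshold]\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(i)] Under $H_0$ and Assumptions \ref{a1}--\ref{a5},
\begin{equation}\label{eq:kol}
\sup_t|\PP(S\le t)-\PP(W\le t)|\le C\delta_N^{1/7}.
\end{equation}
Moreover, for all $\Phi\in\mathcal F$ and $t\in\mathbb R$,
\[
\Big|\E\Phi\Big(\frac{S-t}{\sqrt h}\Big)-\E\Phi\Big(\frac{W-t}{\sqrt h}\Big)\Big|\le C\delta_N .
\]
\item[(ii)] Let $N\to\infty$ with $\min(n,m)\ge N/\Lambda$ and $h=h_N\in(0,1]$. Take the supremum of the left side of \eqref{eq:kol} over all kernels and null laws satisfying Assumptions \ref{a1}--\ref{a5}, with case (a) of Assumption \ref{a4}. This supremum tends to zero if and only if $Nh_N^3\to\infty$.
\end{enumerate}
\end{theorem}

Necessity follows from an exact limit at the critical bandwidth.

\begin{theorem}[The critical bandwidth]\label{thm:crit}
Use the Gaussian kernel $\kappa_h$. Let $Y_0,Y_1,Y_0^*$ be independent and uniform on $(0,1)$, and let $Y_1^*=Y_0^*+h$ modulo $1$. Suppose that $\min(n,m)\ge N/\Lambda$ and $Nh^3\to c_0\in(0,\infty)$. Then $H_0$ and Assumptions \ref{a1}--\ref{a5}, with case (a), hold for large $N$, and $ch\le\Var W\le Ch$. Both
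\[
\frac{W-\E W}{\sqrt{\Var W}}
\qquad\text{and}\qquad
\frac{S-\E W}{\sqrt{\Var W+8(1-\gamma)/(3eNh^2)}}
\]
converge in law to the standard normal distribution.
\end{theorem}

The ratio of the extra variance to $\Var W$ is of order $1/c_0$. For $\alpha<1/2$, the test that uses the exact $(1-\alpha)$ quantile of $W$ therefore has asymptotic size above $\alpha$. This size approaches $1/2$ as $c_0\downarrow0$.

The cause is the pairing of the observations. The estimated map displaces each transported outcome by about $N^{-1/2}$. This changes the kernel value between a unit's own two outcomes by about $N^{-1/2}/h$. The changes are strongly correlated across units, so they do not average out. They reach the standard deviation $\sqrt h$ when $Nh^3\asymp1$.

BLX do not assume overlap. For a fixed kernel and law it can be dropped, by the usual first-order argument (compare Athey and Imbens, 2006). We record this so that every case of their theorem is covered.

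\begin{proposition}[Fixed kernel without overlap]\label{prop:fixed}
Fix a bounded kernel with continuously differentiable $\phi$, and a null law with $F_0,F_1$ continuous. Suppose that $\tilde\mu_1$ has compact support inside an open interval on which $\mu_1$ has a continuous positive density. If $\gamma\to\gamma_0\in(0,1)$, then $S$ converges in law to $W$, computed with $\gamma_0$.
\end{proposition}

\subsection{Half-sample calibration}

Keep each of the $N$ units independently with probability $1/2$. Let $\hat M^\circ$ be $\hat M$ computed from the retained units, with the map estimated again. If either group is empty, set $\hat M^\circ=\hat M$. Put
\[
S^\circ=2\rho\|\hat M^\circ-\hat M\|^2 .
\]
Write $\PP^\circ$ for probability given the data, and $\hat c_{1-\alpha}$ for the $(1-\alpha)$ quantile of $S^\circ$ under $\PP^\circ$. The test rejects when $S>\hat c_{1-\alpha}$. It uses only sorting and kernel evaluations, whereas the calibration of BLX needs kernel derivatives and an estimate of $p_1$.

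\begin{theorem}[Uniform validity]\label{thm:boot}
Under $H_0$ and Assumptions \ref{a1}--\ref{a5}, for every $\alpha\in(0,1)$,
\[
\E\sup_t|\PP^\circ(S^\circ\le t)-\PP(W\le t)|\le C\delta_N^{1/7},\qquad
|\PP(S>\hat c_{1-\alpha})-\alpha|\le C\delta_N^{1/14}.
\]
\end{theorem}

\subsection{Power under smooth local alternatives}

Let $\mathcal A_s(\varepsilon)$ consist of the laws that satisfy Assumptions \ref{a1}, \ref{a3} and \ref{a4} and the following conditions. The function $r$ is $\Lambda$-Lipschitz, and $\mu_1,\mu_1^*$ have densities bounded by $\Lambda$. The difference $g$ of the densities of $\tilde\mu_1$ and $\mu_1^*$, with Fourier transform $\hat g$, satisfies
\[
\int(1+t^2)^s|\hat g(t)|^2dt\le\Lambda,\qquad \int g^2\ge\varepsilon^2 .
\]

\begin{theorem}[Minimax separation rate]\label{thm:power}
Fix $s>5/4$ and $\alpha\in(0,1)$. Let $\varepsilon_N=K_NN^{-2s/(4s+1)}$ with $K_N>0$.
\begin{enumerate}
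\item[(i)] If $K_N\to\infty$, the half-sample test with kernel $\kappa_h$ and $h=N^{-2/(4s+1)}$ has power tending to one uniformly over $\mathcal A_s(\varepsilon_N)$.
\item[(ii)] If $K_N\to0$, every sequence of tests of asymptotic level $\alpha$ has worst-case power at most $\alpha+o(1)$ over $\mathcal A_s(\varepsilon_N)$.
\end{enumerate}
\end{theorem}

For this bandwidth, $s>5/4$ is equivalent to $\delta_N\to0$, so Theorem \ref{thm:boot} controls the level. The lower bound is proved with $d$ known. Estimating the map thus costs nothing in the separation rate.

\section{Conclusion}

The weighted chi-square law for the transported MMD statistic holds uniformly when $Nh^3\to\infty$, and this condition cannot be weakened. The admissible range is wide enough for minimax testing when $s>5/4$. The necessity statement concerns uniform validity. Our least favorable law changes with $N$, and smaller bandwidths may be usable at a fixed smooth joint law. We do not claim that the exponent $1/7$, or the logarithm in case (b), is optimal.

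\appendix
\section{Supplement: Proofs}

\subsection{Preliminaries}

Locally Lipschitz $\Hc$-valued functions are differentiable almost everywhere and are the integrals of their derivatives. Since $|G_1(\tau(v))-G_0(v)|\le1/m$,
\begin{equation}\label{eq:tau}
|\tau(v)-v|\le|G_1(\tau(v))-\tau(v)|+|G_0(v)-v|+1/m .
\end{equation}
Let $D=\sup_v|\tau(v)-v|$. The Dvoretzky--Kiefer--Wolfowitz inequality gives $\E D^4\le Cm^{-2}$ and $\PP(D>1/\Lambda)\le Ce^{-cm}$.

In case (a), redefine $\psi$ outside $I$ so that it is continuous, and constant on each side of $I$. This leaves $M$, $A$, $\xi_i$ and $\zeta_j$ unchanged. It changes $\hat M$ by at most $2$, and only on $\{D>1/\Lambda\}$, which is negligible in Proposition \ref{prop:lin}. We may therefore assume that
\begin{equation}\label{eq:der}
\|\psi'(u)\|+\|A'(u)\|\le
\begin{cases}C/h&\text{in case (a)},\\ C/\{hu(1-u)\}&\text{in case (b)}.\end{cases}
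\end{equation}
Take $r$ right-continuous. Integration by parts and $\|\psi\|\le1$ give $\|A(u)\|\le2\Lambda$. Hence $w$, $\xi_i$ and $\zeta_j$ are bounded by $C$, uniformly in $h$. In particular, Lemma \ref{lem:loo} and Proposition \ref{prop:lin} are trivial for bounded $N$, and we take $N$ large in their proofs.

\subsection{Proof of Lemma \ref{lem:loo}}

\emph{Step 1: reduction to stability.}
Let $\tau_j,w_j$ be computed without control unit $j$, and $w_{ij}$ without units $i$ and $j$. Define
\[
a_m^2=\E\int_0^1\|w\|^2,\qquad b_m^2=\E\int_0^1\|w-w_1\|^2,\qquad
c_m=\Big\|\frac1m\sum_j\|(w-w_j)(U_{0j})\|\Big\|_2 .
\]
Let $T$ be the difference to be bounded, and put
\[
T_j=w_j(U_{0j})-\int w_j,\qquad T_j^{(i)}=w_{ij}(U_{0j})-\int w_{ij}.
\]
By the triangle inequality and exchangeability, $\|T-m^{-1}\sum_jT_j\|_2\le b_m+c_m$.

Both $T_j$ and $T_j^{(i)}$ have mean zero given the units other than $j$, and $T_j^{(i)}$ does not involve unit $i$. So for $i\ne j$,
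\[
\E\langle T_i,T_j\rangle=\E\langle T_i-T_i^{(j)},\,T_j-T_j^{(i)}\rangle\le b_{m-1}^2 .
\]
Also $\E\|T_j\|^2\le a_{m-1}^2$. Therefore
\begin{equation}\label{eq:stab}
\|T\|_2\le m^{-1/2}a_{m-1}+b_{m-1}+b_m+c_m .
\end{equation}

\emph{Step 2: deleting one unit.}
Let $q_{t,k}=U_{t(k+1)}-U_{t(k)}$ for $0\le k\le m$, where $U_{t(0)}=0$ and $U_{t(m+1)}=1$. Put $g_k=\max(q_{1,k-1},q_{1,k})$. A deletion lowers $k(v)$ by $0$ or $1$. The $l$th order statistic of the reduced second-period sample is $U_{1(l)}$ or $U_{1(l+1)}$. Hence
\begin{equation}\label{eq:gap}
|\tau(v)-\tau_j(v)|\le g_{k(v)\vee1}.
\end{equation}
Write $k=k(v)$. If the two sample ranks of unit $j$ both exceed $k\vee1$, or are both less than $k$, then $\tau_j(v)=\tau(v)$. Thus
\begin{equation}\label{eq:count}
\#\{j:\tau_j(v)\ne\tau(v)\}\le2\min(k\vee1,\ m-k+1).
\end{equation}

\emph{Step 3: case (a).}
By \eqref{eq:der}, $a_m\le C\|D\|_2/h\le C/(h\sqrt m)$. Each spacing has the $\mathrm{Beta}(1,m)$ law, so $\E q_{t,k}^3\le6m^{-3}$. H\"older's inequality, which needs no independence between periods, and \eqref{eq:gap} give
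\[
b_m^2\le\frac C{h^2}\sum_{k=0}^m\E\big(q_{0,k}\,g_{k\vee1}^2\big)\le\frac C{m^2h^2}.
\]
The values $k(U_{0j})$ are a permutation of $1,\dots,m$, and $\sum_kg_k\le2$. Hence $c_m\le C/(mh)$. Now apply \eqref{eq:stab}.

\emph{Step 4: case (b).}
Put $\eta=6\log m/m$ and $\omega(u)=\max\{u(1-u),\eta\}$. Outside an event of probability at most $Cm^{-4}$, all spacings are at most $\eta$, and
\[
|G_t(u)-u|\le C\sqrt{\eta\,\omega(u)}\qquad\text{for all }u\text{ and }t=0,1 .
\]
The first claim follows from $\PP(q_{t,k}>\eta)=(1-\eta)^m$. The second follows from Bernstein's inequality at the points $k/m$, a union bound and monotonicity. All vectors involved are bounded, so the exceptional event is negligible, and we work on its complement.

Since $\omega$ is $1$-Lipschitz, \eqref{eq:tau} yields $|\tau(v)-v|\le C\sqrt{\eta\,\omega(v)}$. Call $v$ central if $\omega(v)\ge C_1\eta$. Choose the constant $C_1$ so large that, for central $v$, every $u$ within $C\sqrt{\eta\,\omega(v)}+\eta$ of $v$ satisfies $\omega(v)/2\le u(1-u)\le2\omega(v)$. The noncentral points have Lebesgue measure at most $C\eta$. For all $v$,
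\begin{equation}\label{eq:local}
\|\psi(\tau(v))-\psi(v)\|+\|w(v)\|\le\frac Ch\sqrt{\frac\eta{\omega(v)}},\qquad
\|(w-w_j)(v)\|\le\frac{C\eta}{h\,\omega(v)} .
\end{equation}
For central $v$ this follows from \eqref{eq:der} and \eqref{eq:gap}. For other $v$ it follows from boundedness.

We have $\int\omega^{-1}\le C\log m$ and $\int\omega^{-2}\le C/\eta$. Thus $a_m^2\le C\eta\log m/h^2$. The count in \eqref{eq:count} is at most $Cm\,\omega(v)$, so averaging over $j$ gives $b_m^2\le C\eta^2\log m/h^2$. Finally, $\|m^{-1}\sum_j\omega(U_{0j})^{-1}\|_2\le C\log m$, so $c_m\le C\eta\log m/h$. By \eqref{eq:stab}, $\|T\|_2\le C\log^2m/(mh)$. \qed

\subsection{Proof of Proposition \ref{prop:lin}}

Set
\[
B=\int\{\psi(\tau(v))-\psi(v)\}\,\nu(dv),\qquad \Delta_i=\psi(\tau(V_i))-\psi(V_i)-B .
\]
Then
\begin{equation}\label{eq:dec}
\hat M=M+\bar\xi+B+\bar\Delta .
\end{equation}
Moreover $B=\int w+\int z$, where $z(v)=\int_v^{\tau(v)}\{r(v)-r(u)\}\psi'(u)\,du$. By \eqref{eq:match}, $R=\bar\Delta+\int z-T$. Lemma \ref{lem:loo} bounds $T$.

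Given the controls, the $\Delta_i$ are i.i.d.\ and centered. Hence
\[
\E\|\bar\Delta\|^2\le\frac\Lambda n\,\E\int_0^1\|\psi\circ\tau-\psi\|^2\le\frac{C\ell_N^2}{N^2h^2},
\]
by \eqref{eq:der} in case (a) and by \eqref{eq:local} in case (b).

Let $J_v$ be the closed interval with endpoints $v$ and $\tau(v)$, and let $|dr|$ be the variation measure of $r$. Then $\|z(v)\|\le|dr|(J_v)\int_{J_v}\|\psi'\|$. In case (a), a given point lies in $J_v$ only for a set of $v$ of measure at most $2D$. Fubini's theorem gives $\int\|z\|\le CD^2/h$, whose $L^2$ norm is at most $C/(Nh)$.

In case (b), $z$ is bounded, so we may again discard the exceptional event. Noncentral $v$ contribute at most $C\eta$. If $v$ is central and $x\in J_v$, then
\[
|v-x|\le C\sqrt{\eta\,\omega(x)},\qquad \int_{J_v}\|\psi'\|\le\frac Ch\sqrt{\frac{\eta}{\omega(x)}} .
\]
Fubini's theorem now gives $\int\|z\|\le C\eta/h$. \qed

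\subsection{Two lemmas on quadratic forms}

\begin{lemma}\label{lem:lind}
Let $X_1,\dots,X_N$ be independent centered elements of a separable Hilbert space, with sum $X$. Let $Z$ be centered Gaussian with the covariance of $X$, and let $a$ be a fixed vector. Suppose that $\|a\|\le K$, $\E\|X_i\|^6\le KN^{-3}$ and $\|\Cov X_i\|_\op\le K\theta/N$, where $\theta\in[1/N,1]$. Then, for $\Phi\in\mathcal F$, $t\in\mathbb R$ and $\varepsilon>0$,
\[
\Big|\E\Phi\Big(\frac{\|a+X\|^2-t}\varepsilon\Big)-\E\Phi\Big(\frac{\|a+Z\|^2-t}\varepsilon\Big)\Big|
\le\frac{C_K}{\sqrt N}\Big(\frac1{\varepsilon^2}+\frac{\sqrt\theta}{\varepsilon^3}\Big).
\]
\end{lemma}

\begin{proof}
Replace the $X_i$ one at a time by independent Gaussian vectors with the same covariances. These satisfy the same moment bounds up to a constant. At a given step, let $x$ be either version of the summand, and let $y$ be $a$ plus the other summands. Then $y$ is independent of $x$, and $\E\|y\|^4\le C_K$.

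Expand $u\mapsto\Phi((\|y+ux\|^2-t)/\varepsilon)$ at $u=0$. The terms of order at most two have the same expectation for both versions. On $[0,1]$, the third derivative is bounded by
\[
8\varepsilon^{-3}\big(|\langle y,x\rangle|+\|x\|^2\big)^3+12\varepsilon^{-2}\big(|\langle y,x\rangle|+\|x\|^2\big)\|x\|^2 .
\]
By the Cauchy--Schwarz inequality,
\[
\E|\langle y,x\rangle|^3\le\big(\E\langle y,x\rangle^2\big)^{1/2}\big(\E\|y\|^4\,\E\|x\|^4\big)^{1/2}\le C_K\sqrt\theta\,N^{-3/2}.
\]
Each step thus costs at most $C_KN^{-3/2}(\varepsilon^{-2}+\sqrt\theta\,\varepsilon^{-3})$. Sum over the $N$ steps.
\end{proof}

\begin{lemma}\label{lem:anti}
Under $H_0$ and Assumptions \ref{a1}--\ref{a5}, $\Var W=8\|\Cc\|_\HS^2\ge ch$. For all $t$ and all $\beta>0$, $\PP(|W-t|\le\beta\sqrt h)\le C\sqrt\beta$.
\end{lemma}

\begin{proof}
Let $x\in(0,1/2)$. By \eqref{eq:der}, $\psi$ and $A$ are $C/(xh)$-Lipschitz on $[x,1-x]$. Let $P$ be the orthogonal projection onto the span of their values on a grid of mesh $x^2h$ in this interval. Its rank is at most $C/(x^2h)$. On the interval, $\psi$ and $A$ are within $Cx$ of the range of $P$.

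Under $H_0$, $M=0$ and $\phi(Y_1^*)$ has the law of $\psi(V_1)$. Each of $V_1,U_{01},U_{11}$ falls outside the interval with probability at most $Cx$. Hence $\tr\Cc-\tr(P\Cc)\le Cx$. Choose $x$, depending only on $\Lambda$, so that this is at most $1/(2\Lambda)$. Then
\[
1/(2\Lambda)\le\tr(P\Cc)\le(\operatorname{rank}P)^{1/2}\|\Cc\|_\HS\le Ch^{-1/2}\|\Cc\|_\HS .
\]

Theorem 8 of Carbery and Wright (2001) states that a nonzero quadratic polynomial $p$ in independent standard normal variables satisfies $\PP\{|p|\le u(\E p^2)^{1/2}\}\le C\sqrt u$, with an absolute constant. Apply it to the partial sums of $W-t$ and pass to the limit. The claim follows from $\E(W-t)^2\ge ch$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

(i) We may assume $\delta_N\le1$. Let $L=\bar\xi+\bar\zeta$. We have $\sqrt\rho\,\|L\|_2\le C$ and, by Proposition \ref{prop:lin}, $\sqrt\rho\,\|R\|_2\le C\delta_N\sqrt h$. Therefore
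\begin{equation}\label{eq:sq}
\rho\,\E\big|\|L+R\|^2-\|L\|^2\big|\le C\delta_N\sqrt h .
\end{equation}
The vector $\sqrt\rho\,L$ has covariance $\Cc$. It is a sum of $N$ independent centered vectors of norm at most $C/\sqrt N$. For $\beta\in(0,1]$, \eqref{eq:sq} and Lemma \ref{lem:lind} with $a=0$ and $\theta=1$ give
\begin{equation}\label{eq:smooth}
\Big|\E\Phi\Big(\frac{S-t}{\beta\sqrt h}\Big)-\E\Phi\Big(\frac{W-t}{\beta\sqrt h}\Big)\Big|\le C\delta_N\beta^{-3}.
\end{equation}
Taking $\beta=1$ proves the second assertion.

Now fix a smooth function lying between the indicators of $(-\infty,0]$ and $(-\infty,1]$. A constant multiple of it belongs to $\mathcal F$. Apply \eqref{eq:smooth} at $t$ and at $t-\beta\sqrt h$, and use Lemma \ref{lem:anti}. The left side of \eqref{eq:kol} is then at most $C(\delta_N\beta^{-3}+\sqrt\beta)$. Take $\beta=\delta_N^{2/7}$.

(ii) Sufficiency follows from (i). Suppose that $Nh_N^3$ does not tend to infinity. Then for some $c_0$, we have $h_N\le h_N':=(c_0/N)^{1/3}$ along a subsequence. The design of Theorem \ref{thm:crit} with bandwidth $h'_N$ satisfies Assumption \ref{a2} with $h_N$ as well. By that theorem, proved next, its Kolmogorov distance stays away from zero. \qed

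\subsection{Proof of Theorem \ref{thm:crit}}

The Gaussian kernel has Fourier transform $\hat\kappa_h(t)=\sqrt{2\pi}\,he^{-h^2t^2/2}$, and $\|f\|^2=(2\pi)^{-1}\int|\hat f|^2/\hat\kappa_h$. Hence
\begin{equation}\label{eq:four}
\int f^2\le Ch\|f\|^2,\qquad \int(f')^2\le Ch^{-1}\|f\|^2\qquad(f\in\Hc).
\end{equation}
All four marginals are uniform, so $H_0$ holds, $r=1$, $\psi=\phi$ and $\zeta_j=\phi(U_{1j})-\phi(U_{0j})$. For large $N$, $\E\|\xi_1\|^2\ge2(1-e^{-1/2})$, and $\E\|\zeta_1\|^2\to2$. So all the assumptions hold. By \eqref{eq:four}, $\Cov\xi_1$ and $\Cov\zeta_1$ have operator norm at most $Ch$. Thus $\|\Cc\|_\HS^2\le\|\Cc\|_\op\tr\Cc\le Ch$, and Lemma \ref{lem:anti} gives the matching lower bound. From now on, constants may depend on $c_0$.

\emph{Step 1: the extra term.}
Expand the squared norm of \eqref{eq:dec}. We have $D=O_P(h^{3/2})$ and $\|\Delta_i\|\le2D/h$. Also $B=\bar\zeta-T=O_P(N^{-1/2})$. Condition on the controls, so that the pairs $(\xi_i,\Delta_i)$ are i.i.d.\ and centered. First, $\rho\|\bar\Delta\|^2=O_P(D^2/h^2)=O_P(h)$.

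Next, regard $B\in\Hc$ as a function. By \eqref{eq:four}, the conditional variance of $\rho\langle B,\bar\Delta\rangle$ is at most
\[
CN\int_0^1\{B(\tau(v))-B(v)\}^2dv\le CND^2\int(B')^2\le CND^2\|B\|^2/h=O_P(h^2).
\]

Finally, write
\[
n\langle\bar\xi,\bar\Delta\rangle=\frac1n\sum_{i\ne l}\langle\xi_i,\Delta_l\rangle+\frac1n\sum_i\langle\xi_i,\Delta_i\rangle .
\]
The first term has conditional second moment at most $2\|\Cov\xi_1\|_\op(2D/h)^2=O_P(h^2)$. The second has conditional variance $O_P(D^2/(nh^2))$ and conditional mean
\[
\int_0^1\big\langle\phi(v)-\phi(v+h\bmod1),\ \phi(\tau(v))-\phi(v)\big\rangle\,dv .
\]
For $v<1-h$, put $x=(\tau(v)-v)/h$. The integrand equals
\[
e^{-x^2/2}-1-e^{-(x-1)^2/2}+e^{-1/2}=-e^{-1/2}x+O(x^2).
\]
The range $v\ge1-h$ contributes $O(D)$, both to this integral and to the integral of $x$. Since $\rho/n=1-\gamma$, we obtain
\begin{equation}\label{eq:extra}
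\frac S2=\rho\|\bar\xi+B\|^2+2\beta\int_0^1(\tau(v)-v)\,dv+O_P(h),\qquad \beta=-\frac{1-\gamma}{\sqrt e\,h}.
\end{equation}

\emph{Step 2: independent summands.}
Let $\bar\phi=\int_0^1\phi$. In $\Hc\oplus\mathbb R$,
\[
\Big(B,\ \int_0^1(\tau(v)-v)\,dv\Big)=\sum_{k=0}^mq_{0,k}\Big(\phi(U_{1(k\vee1)})-\bar\phi,\ U_{1(k\vee1)}-\tfrac12\Big).
\]
Represent the spacings as $q_{0,k}=E_k/\sum_{l=0}^mE_l$ with i.i.d.\ standard exponential variables. In this design they are independent of the $U_{1j}$ and of the treated sample. Relabeling $E_1,\dots,E_m$ by the ranks of the $U_{1j}$ preserves these properties. The term $k=0$ is $O_P(1/m)$, and $m/\sum_lE_l=1+O_P(m^{-1/2})$. The last display therefore equals $(\tilde B,\tilde u)+O_P(1/m)$, where
\[
(\tilde B,\tilde u)=\frac1m\sum_{j=1}^mE_j\Big(\phi(U_{1j})-\bar\phi,\ U_{1j}-\tfrac12\Big).
\]
Put $X=(\sqrt\rho(\bar\xi+\tilde B),\beta\tilde u)$ and $a=(0,1)$. As $\beta^2\tilde u^2=O_P(h)$, \eqref{eq:extra} becomes
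\[
S=2(\|a+X\|^2-1)+O_P(h).
\]

\emph{Step 3: the normal limit.}
Let $\Cc'$ be the covariance of $X$. Since $\E E_j^2=2$, its $\Hc$ block is $\Cc$, and
\[
\langle a,\Cc'a\rangle=\frac{\beta^2}{6m}=\frac{1-\gamma}{6eNh^2}\asymp h .
\]
By \eqref{eq:four}, the $N$ summands of $X$ satisfy Lemma \ref{lem:lind} with $\theta=h$. In particular, $\|\Cc'\|_\op\le Ch$. At scale $\varepsilon\asymp\sqrt h$, the bound of that lemma is $O(N^{-1/2}h^{-1})=o(1)$. So we may replace $X$ by a centered Gaussian vector $Z$ with covariance $\Cc'$.

The variable $2(\|a+Z\|^2-1)$ has mean $2\tr\Cc'=\E W+O(h)$. The additional row and column of $\Cc'$ have norm at most $Ch$, so its variance is
\[
8\|\Cc'\|_\HS^2+16\langle a,\Cc'a\rangle=\Var W+\frac{8(1-\gamma)}{3eNh^2}+O(h^2).
\]
For $j\ge3$, the $j$th cumulant of $\|a+Z\|^2$ is
\[
2^{j-1}(j-1)!\,\big\{\tr(\Cc')^j+j\langle a,(\Cc')^{j-1}a\rangle\big\}=O(h^{j-1})=o(h^{j/2}).
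\]
The method of moments gives the normal limit for $S$. The same computation, with $\Cc$ and $a=0$, gives the limit for $W$. \qed

\subsection{Proof of Proposition \ref{prop:fixed}}

Here $\psi$ is continuously differentiable on an open interval containing the compact support of $\nu$. The decomposition \eqref{eq:dec} still holds, and $D=O_P(N^{-1/2})$. Hence $\bar\Delta=O_P(1/N)$ and
\[
B=\int\psi'(v)(\tau(v)-v)\,\nu(dv)+o_P(N^{-1/2}).
\]
Write $\alpha_1(u)=G_1(u)-u$. Uniformly in $v$,
\[
\tau(v)-v=G_0(v)-G_1(v)-\{\alpha_1(\tau(v))-\alpha_1(v)\}+O(1/m).
\]
The term in braces is uniformly $o_P(m^{-1/2})$, by asymptotic equicontinuity of the uniform empirical process. Thus $\hat M=\bar\xi+\bar\zeta+o_P(N^{-1/2})$, with the bounded vectors \eqref{eq:infl}. The central limit theorem in $\Hc$ and the continuous mapping theorem finish the proof. \qed

\subsection{Proof of Theorem \ref{thm:boot}}

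Assume $\delta_N\le1$. Let $\sigma_i,\sigma_j'$ equal $1$ for retained units and $-1$ otherwise. Let $n',m'$ be the retained group sizes. The event that $n'<n/4$ or $m'<m/4$ has probability at most $Ce^{-cN}$, and is negligible by boundedness. Off this event, condition on the signs and apply Proposition \ref{prop:lin} to the retained sample, with $4\Lambda$ in place of $\Lambda$. We have
\[
\frac1{n'}\sum_{\sigma_i=1}\xi_i-\bar\xi=\frac1n\sum_i\sigma_i\xi_i+\Big(\frac1{n'}-\frac2n\Big)\sum_{\sigma_i=1}\xi_i .
\]
The last term has second moment at most $Cn^{-3}\E(n-2n')^2=Cn^{-2}$. The controls are treated in the same way. Hence, whether or not $H_0$ holds,
\begin{equation}\label{eq:half}
\hat M^\circ-\hat M=L^\circ+R^\circ,\quad
L^\circ=\frac1n\sum_i\sigma_i\xi_i+\frac1m\sum_j\sigma_j'\zeta_j,\quad
\|R^\circ\|_2\le\frac{C\ell_N}{Nh}.
\end{equation}
In particular, \eqref{eq:sq} holds for $L^\circ$ and $R^\circ$.

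Given the data, Lemma \ref{lem:lind} applies to $\sqrt\rho\,L^\circ$ with $\theta=1$. Its conditional covariance is
\[
\hat\Cc=\frac{1-\gamma}n\sum_i\xi_i\otimes\xi_i+\frac\gamma m\sum_j\zeta_j\otimes\zeta_j .
\]
The summands are independent and bounded, so $\E\{\tr(\hat\Cc-\Cc)\}^2+\E\|\hat\Cc-\Cc\|_\HS^2\le C/N$. Let $\hat\lambda_k$ be the ordered eigenvalues of $\hat\Cc$. Put $\hat W=2\sum_k\hat\lambda_k\chi^2_{1,k}$, using the chi-square variables of $W$, taken independent of the data. The Hoffman--Wielandt inequality (Bhatia and Elsner, 1994) states that $\sum_k(\hat\lambda_k-\lambda_k)^2\le\|\hat\Cc-\Cc\|_\HS^2$. It follows that $\E(\hat W-W)^2\le C/N$.

Combining these three comparisons, for $\beta\in(0,1]$,
\[
\E\sup_t\Big|\E^\circ\Phi\Big(\frac{S^\circ-t}{\beta\sqrt h}\Big)-\E\Phi\Big(\frac{W-t}{\beta\sqrt h}\Big)\Big|\le C\delta_N\beta^{-3}.
\]
The smoothing argument after \eqref{eq:smooth} gives the first assertion.

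Let $x=\delta_N^{1/14}$. By Markov's inequality, the conditional Kolmogorov distance exceeds $x$ with probability at most $Cx$. Otherwise, the continuous distribution function of $W$ takes at $\hat c_{1-\alpha}$ a value within $x$ of $1-\alpha$. Together with \eqref{eq:kol}, this gives the second assertion. \qed

\subsection{Proof of Theorem \ref{thm:power}}

(i) All bounds are uniform over $\mathcal A_s(\varepsilon_N)$, and constants may depend on $s$ and $\alpha$. The laws $\mu_1$, $\mu_1^*$ and $\tilde\mu_1$ have bounded densities, the last being $(r\circ F_1)p_1$. For $f\in\Hc$, integration by parts gives
\[
\langle f,A(u)\rangle=r(u)f(Q(u))-\int_{1/2}^ur'(v)f(Q(v))\,dv+\text{constant}.
\]
By \eqref{eq:four}, $\langle f,\xi_1\rangle$ and $\langle f,\zeta_1\rangle$ therefore have variance at most $Ch\|f\|^2$. So $\|\Cc\|_\op\le Ch$ and $\|\Cc\|_\HS^2\le Ch$.

Unconditionally, each of $\sqrt\rho\,L$ and $\sqrt\rho\,L^\circ$ is a sum of independent centered vectors of norm at most $C/\sqrt N$, with covariance $\Cc$. Its squared norm has mean $\tr\Cc$ and variance at most $2\|\Cc\|_\HS^2+C/N\le Ch$. Since $\delta_N\to0$, \eqref{eq:sq} and \eqref{eq:half} give $\E|S^\circ/2-\tr\Cc|\le C\sqrt h$. By the conditional Markov inequality,
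\[
\hat c_{1-\alpha}/2\le\tr\Cc+O_P(\sqrt h).
\]
Let $x=\sqrt\rho\,\|M\|$. Both $\rho\langle M,L\rangle$ and $\rho\langle M,R\rangle$ are $O_P(x\sqrt h)$, so
\[
S/2=\tr\Cc+x^2+O_P\big((1+x)\sqrt h\big).
\]
Finally, for large $N$,
\[
x^2=\frac\rho{2\pi}\int\hat\kappa_h|\hat g|^2\ge cNh\int_{|t|\le1/h}|\hat g|^2\ge cNh(\varepsilon_N^2-Ch^{2s})\ge cK_N^2\sqrt h ,
\]
because $\varepsilon_N=K_Nh^s$ and $Nh^{1+2s}=\sqrt h$. Thus $x^2$ dominates $(1+x)\sqrt h$, and the power tends to one.

(ii) We use the construction of Ingster (1987). Take the two periods independent in both groups, and $\mu_0,\mu_1,\mu_0^*$ uniform on $(0,1)$. Let $f_0$ be smooth and compactly supported in $(0,1)$, with $\int f_0=0$ and $\int f_0^2=1$. For signs $\sigma_0,\dots,\sigma_{J-1}$, give $\mu_1^*$ the density
\[
1+\varepsilon_N\sum_{k=0}^{J-1}\sigma_kf_0(Jy-k),\qquad 0<y<1 .
\]
The perturbation has $L^2$ norm $\varepsilon_N$. Its Sobolev norm of order $s$ is at most $C\varepsilon_NJ^s$, by differentiation for integer orders and by interpolation otherwise. With $J=\lfloor c\,\varepsilon_N^{-1/s}\rfloor$ and $c$ small, these laws lie in $\mathcal A_s(\varepsilon_N)$ for large $N$.

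Mix uniformly over the signs, and compare with the null law in which $\mu_1^*$ is uniform. With an independent copy $\sigma'$ of $\sigma$, the likelihood ratio has second moment
\[
\E\Big(1+\frac{\varepsilon_N^2}J\sum_k\sigma_k\sigma_k'\Big)^n\le\exp\Big(\frac{n^2\varepsilon_N^4}{2J}\Big)\le\exp\big(CK_N^{4+1/s}\big)\to1 .
\]
The total variation distance between the mixture and the null law tends to zero, which proves the claim. \qed

\end{document}
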